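# Minimax Mistake Bounds of Greedy Linear Prediction for Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic online multiclass learners that are told only whether their proposed label is correct. The CSPA algorithm of Kaneko, Sato and Sugiyama always proposes the class with the largest linear score. On data separated by a comparator of norm $B$ whose incorrect scores have spread $\alpha<1$, it makes at most $K(K-1)B^2/(1-\alpha)^2$ mistakes. We ask whether any other update rule could do better with this prediction rule. We show that the bound is minimax optimal as $B\to\infty$, including its leading constant. We also show that the threshold $\alpha=1$ is sharp: every update rule can be forced to make $2^{\Omega(B)}$ mistakes at $\alpha=1$, and the optimal bound is $2^{\Theta(B^2)}$ for $\alpha>1$. The lower bounds need no computational assumption. They extend to all deterministic learners that predict from a bounded number of linear measurements of the instance.

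## 1 Introduction

The multiclass *perceptron* keeps one weight vector per class and predicts the class with the largest score. We call this *greedy linear prediction*. If unit-norm instances are separated with margin one by a matrix of Frobenius norm $B$, the perceptron makes at most $2B^2$ mistakes. No prediction rule improves on this by more than a constant factor [7]. With full feedback, therefore, greedy linear prediction costs almost nothing.

With partial feedback, the known methods mostly predict in other ways. Banditron [11] explores at random. The method of Beygelzimer et al. [5] also randomizes, and needs a kernel unless the classes are one-versus-rest separable. Auer and Long [4] and Daniely and Helbertal [7] use deterministic votes over large collections of hypotheses. For $K$ classes this gives $O(KB^2\log K)$ mistakes, against a lower bound of $\Omega(KB^2)$ [5, 7].

An exception is *complementary support-class passive aggressive* (CSPA) of Kaneko, Sato and Sugiyama [12], which is greedy and deterministic. Its guarantee requires the comparator's incorrect scores to have spread $\alpha<1$. On separable data the bound is $K(K-1)B^2/(1-\alpha)^2$. The extra factor of $K$, the pole and the cutoff at one all look like artifacts of a particular update. We ask whether they are, or whether the prediction rule itself forces them.

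Restricted prediction rules have been studied in learning from equivalence queries. Angluin [3] introduced adversaries that eliminate only a tiny fraction of the targets per round, and ours are of this kind. Hanneke, Livni and Moran [10] characterized the cost of such restrictions for binary labels. Braverman et al. [6] gave upper bounds for partial feedback against restricted adversaries. To our knowledge, no earlier lower bound separates greedy from unrestricted learners for large-margin multiclass classification.

Our results are the following.

- For $\alpha<1$, we determine the minimax number of mistakes with its leading constant, also when the comparator has nonzero loss. On separable data it is the bound of CSPA (Theorem 2).
- For $\alpha\ge1$, we prove exponential lower bounds. For ordinary separable data and fixed $K\ge3$, the optimal greedy bound is $2^{\Theta(B^2)}$ (Theorem 3).
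- We show that the spread condition of [12] must be read with the sign used in its proof. With the printed sign, no update rule achieves the stated bound for $K\ge4$ (Corollary 4).
- For an arbitrary condition on the comparator's scores, we express the leading constant as a distance to certain convex hulls (Theorem 5).

## 2 Preliminary

This section fixes the protocol and the class of learners.

### 2.1 Problem setting

Let $K\ge3$ and $[K]=\{1,\dots,K\}$. In round $t$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|=1$ and proposes $\tilde y_t\in[K]$. It is then told whether $\tilde y_t$ equals the correct label $y_t$.

For a score vector $s\in\mathbb R^K$ and a label $y$, define the *hinge loss* and the *spread* by

$$
\ell(s,y)=\max_{i\ne y}\,\max(1+s_i-s_y,\,0),\qquad
\sigma(s,y)=\max_{i\ne y}\sum_{j\notin\{y,i\}}(s_i-s_j).
$$

Neither changes when a constant is added to all scores. A sequence is *$(\alpha,B,L)$-admissible* if some $U\in\mathbb R^{K\times d}$ satisfies

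$$
\|U\|_F\le B,\qquad \sigma(Ux_t,y_t)\le\alpha\ \text{ for all }t,\qquad \sum_t\ell(Ux_t,y_t)^2\le L^2 .
$$

Ordinary separability is the case $\alpha=\infty$, $L=0$.

Write $\kappa=\sqrt{K(K-1)}$. For $\alpha<1$, Appendix A of [12] bounds the cumulative square loss of CSPA, and hence its number of mistakes, by

$$
\left(\frac{\kappa B}{1-\alpha}+\frac{\kappa^2L}{(1-\alpha)^2}\right)^2. \tag{1}
$$

### 2.2 Model

A learner has *width $r$* if it is deterministic and acts as follows. Before round $t$ it chooses a matrix $A_t\in\mathbb R^{r\times d}$ and a function $g_t:\mathbb R^r\to[K]$. It then proposes

$$
\tilde y_t=g_t(A_tx_t).
$$

The choice of $(A_t,g_t)$ may depend arbitrarily on all earlier instances and feedback, and on $\alpha$, $B$ and $L$. Time and memory are unlimited. Examples include neural networks whose first layer has $r$ units, and Gaussian kernel machines with $r$ support vectors.

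A learner is *greedy* if it chooses $W_t\in\mathbb R^{K\times d}$ and proposes $\arg\max_i(W_tx_t)_i$. Ties are broken by an order of the labels chosen before $x_t$ is seen. Some such convention is necessary, since otherwise $W_t=0$ would make every learner greedy. Greedy learners, including CSPA, have width $K$.

Like (1), our bounds are dimension-free. The *minimax mistake bound* of a family of learners is the supremum over $d$ of the best worst-case number of mistakes within the family. We say that *$T$ mistakes can be forced* if, in some dimension, every learner in the family errs in all rounds of some admissible sequence of length $T$.

## 3 Proposed Method

This section gives a strategy for the learner and the main tool for the adversary.

### 3.1 Update rule for the learner

Let $q_i=e_i-\frac1K\mathbf 1$, so that $\|q_i\|^2=(K-1)/K$. After a wrong proposal $i$, CSPA moves its weights in the direction $-q_ix_t^\top$. We keep this direction, use a constant step, and do nothing after a correct proposal. The resulting rule has no hyperparameter.

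> **Algorithm 1.** Set $W_1=0$. For $t=1,2,\dots$:
>
> 1. Propose $\tilde y_t=\arg\max_i(W_tx_t)_i$.
> 2. If the proposal is wrong, set $W_{t+1}=W_t-q_{\tilde y_t}x_t^\top$. Otherwise set $W_{t+1}=W_t$.

### 3.2 Instances for the adversary

The feedback "$i$ is wrong" confines the comparator's scores to a nonconvex set. We show that a learner of small width can exploit little more than the convex hull of this set. The adversary starts from a point of the hull and rounds it into the set, in a way that the learner cannot see.

Let $\mathcal N$ be the set of non-root nodes of a complete binary tree with $2^h$ leaves. For $\varphi=(\varphi_I)_{I\in\mathcal N}\in(\mathbb R^K)^{\mathcal N}$ and a leaf $\omega$, let $S_\omega\varphi\in\mathbb R^K$ be the sum of $\varphi_I$ over the $h$ non-root nodes on the path to $\omega$. Then

$$
\|S_\omega\|_F^2=Kh. \tag{2}
$$

The next proof adapts the repeated halving that Alon and Graur [2] use to split measures. The tree keeps the norms logarithmic in the number of leaves. This is the phenomenon by which thresholds on $N$ points can be embedded with margin of order $1/\log N$ [9].

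**Lemma 1.** *Let $V\subset\mathbb R^K$ be finite with diameter at most $\Delta$, let $\bar v\in\operatorname{conv}V$, and let $A:(\mathbb R^K)^{\mathcal N}\to\mathbb R^r$ be linear, where $r\ge1$. Then some $\varphi$ satisfies $A\varphi=0$, $\|\varphi\|^2\le2rh\Delta^2$, and*

$$
\bar v+S_\omega\varphi\in V\quad\text{for all but at most } r \text{ leaves }\omega .
$$

*Proof.* Write $A\varphi=\sum_IA_I\varphi_I$. Level by level, we give each node $I$ a probability vector $p_I$ on $V$, with mean $m_I\in\operatorname{conv}V$. We set $\varphi_I=m_I-m_{\mathrm{parent}(I)}$. The root receives any probability vector with mean $\bar v$.

Call a node *open* if its probability vector is not a point mass. We maintain that each level has at most $r$ open nodes. This holds at the root.

Suppose that one level has been constructed. Children of nodes that are not open copy their parent's vector, so they have $\varphi_I=0$. Let $Q$ be the set of children of open nodes, so $|Q|\le2r$. If $Q$ is nonempty, consider all families of probability vectors $(p_I)_{I\in Q}$ such that

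$$
\sum_{I\in Q}A_I\bigl(m_I-m_{\mathrm{parent}(I)}\bigr)=0. \tag{3}
$$

These families form a polytope. It is nonempty, because each child may copy its parent. It is defined by nonnegativity and $|Q|+r$ linear equations, so it has a vertex with at most $|Q|+r$ positive coordinates. Choose such a vertex. Every $p_I$ has at least one positive coordinate, so at most $r$ of them have more than one. The invariant is preserved.

Summing (3) over the levels gives $A\varphi=0$. Each level has at most $2r$ nonzero blocks $\varphi_I$, each of norm at most $\Delta$, which gives the norm bound. Finally, $\bar v+S_\omega\varphi=m_\omega$ by telescoping, and $m_\omega\in V$ unless $\omega$ is open. ∎

## 4 Theoretical Analysis

We first treat the range of $\alpha$ covered by CSPA.

**Theorem 2.** *Let $0\le\alpha<1$, and put*

$$
M^\star=\left(\frac{\kappa B+L}{1-\alpha}\right)^2,\qquad
E=4\sqrt{rK}\,\bigl\lceil\log_2(rM^\star+1)\bigr\rceil .
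$$

*The following hold on $(\alpha,B,L)$-admissible sequences.*

1. *Algorithm 1 makes at most $M^\star$ mistakes.*
2. *If $B\ge E$, then against learners of width $r$ the number of mistakes that can be forced is at least*

$$
\left\lfloor\left(\frac{\kappa(B-E)+L}{1-\alpha}\right)^2\right\rfloor .
$$

The proof is in Appendix A.

Fix $K$, $\alpha$ and $r\ge K$, and let $B\to\infty$ with $L$ at most polynomial in $B$. Then $E=O(\log B)$. The minimax mistake bound, both for greedy learners and for width $r$, is therefore

$$
\left(1-O\!\left(\frac{\log B}{B}\right)\right)\left(\frac{\sqrt{K(K-1)}\,B+L}{1-\alpha}\right)^2 .
$$

For $L=0$ the leading term is exactly (1). Thus CSPA is asymptotically minimax optimal on separable data. For $L>0$, the coefficient $\kappa^2/(1-\alpha)^2$ in the mistake bound (1) can be replaced by $1/(1-\alpha)$, and by nothing smaller.

We next turn to the range that CSPA excludes.

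**Theorem 3.** *Consider $(\alpha,B,0)$-admissible sequences.*

1. *For $\alpha\ge1$, against learners of width $r$ the number of mistakes that can be forced is at least*

$$
\left\lfloor\frac{2^{\lfloor B/(4\sqrt{rK})\rfloor}-1}{r}\right\rfloor .
$$

2. *Let $1<\alpha\le3$, $\theta=\frac{\alpha-1}{\alpha+1}$ and $n=\lfloor B^2/24\rfloor$. Against learners of width $r$, $T$ mistakes can be forced in dimension $3n+r+1$ whenever*

$$
T<\frac12\exp\!\left(\frac{\theta^2n}{2r}\right).
$$

   *For greedy learners this holds with $r$ replaced by $1$, for every $K\ge3$.*

3. *For every $\alpha\le\infty$, some greedy learner makes at most $2(K-1)^{2B^2}$ mistakes. Some learner of width $\lceil4KB^2\ln(2K)\rceil$ makes at most $4KB^2\ln(2K)$ mistakes.*

The proof is in Appendix B. Part 3 applies the known voting argument of [4, 7], and is included to show that the lower bounds have the right order.

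Increasing $\alpha$ only adds admissible sequences. Hence for fixed $K$ and any fixed $\alpha\in(1,\infty]$, the minimax bound of greedy learners is $2^{\Theta(B^2)}$.

The statement of Theorem 2 in [12] bounds

$$
\sigma'(s,y)=\max_{i\ne y}\sum_{j\notin\{y,i\}}(s_j-s_i),
$$

whereas its proof uses $\sigma$. The two agree for $K=3$. For larger $K$ they lead to different thresholds.

**Corollary 4.** *Define admissibility with $\sigma'$ in place of $\sigma$. If $\alpha<1/(K-2)$, Theorem 2 holds with $1-\alpha$ replaced by $1-(K-2)\alpha$. If $\alpha\ge1/(K-2)$, the lower bound of Theorem 3(1) holds.*

*Proof.* In the definition of $\sigma'$, take $i$ to be the lowest-scoring incorrect class. This shows that any two incorrect scores differ by at most $\sigma'$. Hence $\sigma\le(K-2)\sigma'$, which gives the upper bound. The score vectors (4), used for both lower bounds, satisfy $\sigma=(K-2)\sigma'$. ∎

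For example, take $K=4$, $\alpha=1/2$, $B=416$ and $L=0$. The printed statement allows at most $8{,}306{,}688$ mistakes. Yet $2^{24}-1=16{,}777{,}215$ mistakes can be forced against every greedy learner.

Finally, the same method applies to any condition on the scores. Fix nonempty sets $D_1,\dots,D_K\subset\mathbb R^K$. Now call a sequence admissible if some $U$ with $\|U\|_F\le B$ satisfies $Ux_t\in D_{y_t}$ for all $t$. Put

$$
C_i=\operatorname{conv}\bigcup_{y\ne i}D_y,\qquad
\rho^\star=\inf_{c\in\mathbb R^K}\max_{i\in[K]}\operatorname{dist}(c,C_i).
$$

**Theorem 5.** *Fix the sets $D_y$ and a width $r\ge K$, and let $B\to\infty$. If $\rho^\star>0$, the minimax mistake bound for width $r$ is $(1+o(1))(B/\rho^\star)^2$. If the sets $C_i$ have a common point, it is at least $2^{\Omega(B)}$.*

The proof is in Appendix C.

## 5 Discussions

The exponential bounds require partial feedback, determinism and small width together.

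- With full feedback, the perceptron makes at most $2B^2$ mistakes.
- With randomization, $K$ linear scores suffice on one-versus-rest separable data, where $D_y=\{s: s_y\ge\frac12,\ s_j\le-\frac12\text{ for }j\ne y\}$. The algorithm of [5] makes at most $4(K-1)B^2$ mistakes in expectation. However, every $C_i$ contains $-\frac12\mathbf 1$, the midpoint of $-\frac12\mathbf 1\pm(e_j-e_k)$ for distinct $j,k\ne i$. By Theorem 5, determinism costs an exponential factor at fixed width. Without a limit on width it costs only a factor $O(K\log K)$ [8].
- With large width, Theorem 3(3) gives a polynomial bound. For fixed $K$ and $\alpha>1$, a polynomial bound needs width $\Omega(B^2/\log B)$, and width $O(B^2)$ suffices.

Some questions remain. At $\alpha=1$ exactly, our bounds are $2^{\Omega(B)}$ and $2^{O(B^2)}$, and we do not know the true exponent. For $\alpha>1$ and growing $K$, the greedy bounds differ by a factor $\log K$ in the exponent. Also, Theorems 2 and 3(1) use dimension $O(KrT)$ to force $T$ mistakes, so they leave room for better bounds that depend on $d$. Theorem 3(2), in contrast, is exponential in $d$ as well as in $B^2$.

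## 6 Conclusion

We determined how well greedy linear prediction can learn from partial feedback under the best possible update rule. Below spread one, the separable bound of CSPA is optimal down to its leading constant. From spread one onward, exponentially many mistakes are unavoidable. A better leading term therefore requires randomization, or a predictor that reads the instance in many more than $K$ directions.

## A Proof of Theorem 2

### A.1 Upper bound

We use the standard perceptron argument. Consider a mistake with proposal $i$, and let $s=Ux_t$. The largest score is at least the mean score, so $q_i^\top W_tx_t\ge0$. Hence

$$
\|W_{t+1}\|_F^2\le\|W_t\|_F^2+\frac{K-1}{K}.
$$

Moreover,

$$
K\langle W_{t+1}-W_t,U\rangle=-Kq_i^\top s
=(s_{y_t}-s_i)-\sum_{j\notin\{y_t,i\}}(s_i-s_j)\ \ge\ 1-\ell(s,y_t)-\alpha .
$$

Let $W$ be the matrix after $M$ mistakes. By the Cauchy–Schwarz inequality, the comparator's losses in these rounds sum to at most $L\sqrt M$. Therefore

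$$
(1-\alpha)M-L\sqrt M\le K\langle W,U\rangle\le KB\sqrt{M(K-1)/K}=\kappa B\sqrt M ,
$$

and $M\le M^\star$.

### A.2 A general adversary

**Lemma 6.** *Let $V_1,\dots,V_K\subset\mathbb R^K$ be nonempty finite sets of diameter at most $\Delta$, where $\Delta>0$. Suppose that $c\in\mathbb R^K$ satisfies $\operatorname{dist}(c,\operatorname{conv}V_i)\le\rho$ for all $i$. Let $r,T\ge1$ and $h=\lceil\log_2(rT+1)\rceil$.*

*There is a dimension $d=O(KrT)$ with the following property. For every learner of width $r$, there are unit vectors $x_1,\dots,x_T$ and a matrix $U$ with*

$$
\|U\|_F\le\sqrt{2rK}\,\Delta h+\rho\sqrt T+\|c\|
$$

*such that, if the learner is told "wrong" in every round, its proposals $i_t$ satisfy $Ux_t\in V_{i_t}$ for all $t$.*

*Proof.* Choose $\bar v_i\in\operatorname{conv}V_i$ with $\|\bar v_i-c\|\le\rho$. Put

$$
b_1=\sqrt{2rK}\,\Delta h,\qquad b_2=\rho\sqrt T,\qquad b_3=\|c\|,\qquad b=b_1+b_2+b_3 .
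$$

Let $\lambda_j=\sqrt{b_j/b}$ and $G=\sqrt{2rh}\,\Delta$. The instance space has four blocks:

$$
(\mathbb R^K)^{\mathcal N}\oplus\mathbb R^{T+r}\oplus\mathbb R\oplus\mathbb R^{r+1}.
$$

Its dimension is $O(KrT)$, since $2^h\le2rT$.

*The instances.* In round $t$, the history determines $A_t$ and $g_t$. Let $A_t^{(j)}$ be the restriction of $A_t$ to block $j$, and define

$$
i_t=g_t\bigl(A_t(0,0,\lambda_3,0)\bigr).
$$

Apply Lemma 1 to $V_{i_t}$, $\bar v_{i_t}$ and $A_t^{(1)}$, and call the resulting vector $\varphi_t$. Next choose a unit vector $z_t\in\ker A_t^{(2)}$ orthogonal to $z_1,\dots,z_{t-1}$. It exists because these are at most $r+T-1$ linear conditions. Present

$$
x_t=\bigl(\lambda_1\varphi_t/G,\ \lambda_2z_t,\ \lambda_3,\ \zeta_t\bigr).
$$

The first three blocks have total squared norm at most $\lambda_1^2+\lambda_2^2+\lambda_3^2=1$. We choose $\zeta_t$ in the nonzero space $\ker A_t^{(4)}$ so that $\|x_t\|=1$. Only the third block contributes to $A_tx_t$, so the learner proposes $i_t$. We answer "wrong".

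*The comparator.* In each round, the conclusion of Lemma 1 fails for at most $r$ leaves. Since $rT<2^h$, some leaf $\omega$ satisfies $\bar v_{i_t}+S_\omega\varphi_t\in V_{i_t}$ for all $t$. Define

$$
Z=\sum_{t=1}^T(\bar v_{i_t}-c)z_t^\top,\qquad
U=\bigl(GS_\omega/\lambda_1,\ Z/\lambda_2,\ c/\lambda_3,\ 0\bigr).
$$

If $b_j=0$, the numerator of block $j$ is zero, and we take that block to be zero. Since the $z_t$ are orthonormal,

$$
Ux_t=S_\omega\varphi_t+(\bar v_{i_t}-c)+c\in V_{i_t}.
$$

By (2) we have $\|GS_\omega\|_F=b_1$, and orthonormality gives $\|Z\|_F\le b_2$. Therefore

$$
\|U\|_F^2\le\sum_{j:\,b_j>0}\frac{b_j^2}{\lambda_j^2}=b^2. \qquad ∎
$$

### A.3 Lower bound

Let $0\le\alpha\le1$, $0\le\eta\le1-\alpha$ and $a=\alpha/(K-2)$. For $y\ne i$ define

$$
s^{i,y}=a\,q_i+(1-\eta+a)\,q_y,\qquad V_i=\{s^{i,y}:y\ne i\}. \tag{4}
$$

Up to a common shift, $s^{i,y}$ gives score $a$ to class $i$, score $1-\eta+a$ to class $y$, and score $0$ to the other $K-2$ classes. Hence

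$$
\ell(s^{i,y},y)=\eta,\qquad \sigma(s^{i,y},y)=(K-2)a=\alpha,\qquad \sigma'(s^{i,y},y)=a .
$$

The diameter of $V_i$ is $\sqrt2\,(1-\eta+a)\le2\sqrt2$. Since $\sum_{y\ne i}q_y=-q_i$,

$$
\frac1{K-1}\sum_{y\ne i}s^{i,y}
=\left(a-\frac{1-\eta+a}{K-1}\right)q_i
=-\frac{1-\alpha-\eta}{K-1}\,q_i .
$$

This point of $\operatorname{conv}V_i$ has norm $(1-\alpha-\eta)/\kappa$.

Apply Lemma 6 with $c=0$, $\Delta=2\sqrt2$ and $\rho=(1-\alpha-\eta)/\kappa$. In each round $Ux_t=s^{i_t,y}$ for some $y\ne i_t$, and we let $y_t$ be such a $y$. All the answers "wrong" are then truthful. Thus $T$ mistakes can be forced on $(\alpha,B,\eta\sqrt T)$-admissible sequences whenever

$$
B\ \ge\ 4\sqrt{rK}\,\lceil\log_2(rT+1)\rceil+\frac{(1-\alpha-\eta)\sqrt T}{\kappa}. \tag{5}
$$

Now let $T$ be the integer in Theorem 2(2). We may assume $T\ge1$. Take $\eta=\min(L/\sqrt T,\,1-\alpha)$, so that $\eta\sqrt T\le L$. Since $T\le M^\star$, the first term on the right of (5) is at most $E$. By the definition of $T$,

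$$
(1-\alpha-\eta)\sqrt T=\max\bigl((1-\alpha)\sqrt T-L,\,0\bigr)\le\kappa(B-E).
$$

So (5) holds. ∎

## B Proof of Theorem 3

**Part 1.** Take $\alpha=1$ and $\eta=0$ in (5), so that its last term vanishes. Let $h_0=\lfloor B/(4\sqrt{rK})\rfloor$ and $T=\lfloor(2^{h_0}-1)/r\rfloor$. Then $rT+1\le2^{h_0}$, so (5) holds. The resulting sequence is admissible for every $\alpha\ge1$.

**Part 2.** We may assume $n\ge1$. The instance space has one block $\mathbb R^n$ for each pair $j<k$ in $\{1,2,3\}$, and a padding block $\mathbb R^{r+1}$.

In round $t$, let $i_t=g_t(0)$ and choose a pair $j<k$ that does not contain $i_t$. Let $P$ be the orthogonal projection onto the row space of the restriction of $A_t$ to this pair's block. We have

$$
\sum_{m=1}^n\|Pe_m\|^2=\operatorname{tr}P\le r,
$$

so some $m$ satisfies $\|Pe_m\|^2\le r/n$.

Let $x_t$ equal $e_m-Pe_m$ on this block and zero on the other two. This vector has norm at most one. Complete it to a unit vector using the kernel of $A_t$ in the padding block. Then $A_tx_t=0$, so the learner proposes $i_t\notin\{j,k\}$. We answer "wrong". This determines $x_1,\dots,x_T$ without reference to any comparator.

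Now draw $\varepsilon$ uniformly from $\{-1,1\}^n$ and put $v=(1+\alpha)/2\le2$. Let $U$ equal $v(e_j-e_k)\varepsilon^\top$ on the block of each pair $j<k$, and zero on the padding block. Then $\|U\|_F^2=6v^2n\le B^2$. With the $j,k,m,P$ of round $t$,

$$
Ux_t=\xi_t(e_j-e_k),\qquad \xi_t=v\bigl(\varepsilon_m-\varepsilon^\top Pe_m\bigr).
$$

By Hoeffding's inequality,

$$
\Pr\bigl[\,|\varepsilon^\top Pe_m|>\theta\,\bigr]\le2\exp\!\left(-\frac{\theta^2n}{2r}\right).
$$

By the assumption on $T$ and a union bound, some $\varepsilon$ avoids all $T$ of these events. For this $\varepsilon$ and every $t$,

$$
1=v(1-\theta)\le|\xi_t|\le v(1+\theta)=\alpha .
$$

Let $y_t=j$ if $\xi_t>0$, and $y_t=k$ otherwise. The correct class has score $|\xi_t|$, one incorrect class has score $-|\xi_t|$, and the rest have score zero. So the hinge loss is zero and the spread is $|\xi_t|\le\alpha$. Every proposal is wrong.

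For a greedy learner we modify the choice of instance. Let $i_t$ be the first label in its tie-breaking order, and again choose a pair $j<k$ not containing $i_t$. Construct a unit vector $x$ as above, with $A_t$ replaced by the single row $(e_j-e_k)^\top W_t$. Classes $j$ and $k$ then have the same score in $W_tx$.

Suppose that the proposals on $x$ and on $-x$ both lie in $\{j,k\}$. Then this common score is both the largest and the smallest entry of $W_tx$. All scores are therefore equal, and the proposal is $i_t$, a contradiction. Hence one of $\pm x$ receives a proposal outside $\{j,k\}$, and we present that one. Its sign does not affect $|\xi_t|$, so the rest of the argument applies with $r=1$.

**Part 3.** Suppose that the greedy prediction $i$ of a matrix $W$ on $x_t$ is reported wrong. Define the *children* of $W$ to be the $K-1$ matrices $W+(e_y-e_i)x_t^\top$ with $y\ne i$. The initial matrix $0$ has depth zero.

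Call a matrix *truthful* if every step leading to it used the correct label $y_t$. A truthful matrix of depth $k$ satisfies $\|W\|_F^2\le2k$ and $\langle W,U\rangle\ge k$. Hence $k\le D:=\lfloor2B^2\rfloor$.

The greedy learner keeps a list, initially $\{0\}$, and predicts with its first element. After a mistake it removes that element and, if its depth is below $D$, adds its children. A truthful matrix of depth $D$ never errs, so the list always contains a truthful matrix. Each mistake removes a different node of a $(K-1)$-ary tree of depth $D$. This tree has at most $2(K-1)^D$ nodes.

The second learner also starts from $\{0\}$, and gives a matrix of depth $k$ the weight $(2K)^{-k}$. It proposes the label with the largest weighted vote. After a mistake, it replaces every matrix that voted for this label by its children.

These voters held at least a $1/K$ fraction of the weight, and they lose at least half of it. A truthful matrix is always present. So after $M$ mistakes,

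$$
(2K)^{-2B^2}\le\left(1-\frac1{2K}\right)^M,
$$

which gives $M\le4KB^2\ln(2K)$. The rows of all stored matrices lie in the span of the instances on which mistakes were made. Taking these instances as the rows of $A_t$ gives the stated width. ∎

## C Proof of Theorem 5

For the upper bound we use the relaxation method [1]. Start from $W_1=0$, and propose an index $i$ maximizing $\operatorname{dist}(W_tx_t,C_i)$. This learner has width $K$, and the maximal distance is at least $\rho^\star$.

After a mistake, let $p$ be the nearest point to $W_tx_t$ in the closure of $C_i$, and set

$$
W_{t+1}=W_t+(p-W_tx_t)x_t^\top .
$$

After a correct proposal, keep $W_t$. On a mistake we have $Ux_t\in C_i$. Using $\|x_t\|=1$ and the projection inequality for convex sets,

$$
\begin{aligned}
\|W_t-U\|_F^2-\|W_{t+1}-U\|_F^2
&=\|W_tx_t-Ux_t\|^2-\|p-Ux_t\|^2\\
&\ge\|W_tx_t-p\|^2\ \ge\ (\rho^\star)^2 .
\end{aligned}
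$$

If $\rho^\star>0$, there are therefore at most $(B/\rho^\star)^2$ mistakes.

For the lower bound, fix $\rho>\rho^\star$. Choose $c$ and points $\bar v_i\in C_i$ with $\|\bar v_i-c\|\le\rho$. Each $\bar v_i$ lies in the convex hull of a finite set $V_i\subset\bigcup_{y\ne i}D_y$.

Apply Lemma 6 to these sets, and in each round choose $y_t\ne i_t$ with $Ux_t\in D_{y_t}$. This forces $T$ mistakes whenever

$$
B\ge\rho\sqrt T+C\log(T+1),
$$

where the constant $C$ does not depend on $B$ or $T$. The minimax bound is thus at least $(1-o(1))(B/\rho)^2$. Letting $\rho$ decrease to $\rho^\star$ proves the first claim.

If the sets $C_i$ have a common point, take it as $c$ and as every $\bar v_i$, so that $\rho=0$. The condition becomes $B\ge C\log(T+1)$, which allows $T=2^{\Omega(B)}$. ∎
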